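# Sharp Minimax Exponents for Incremental Causal Effects of Time to Treatment under Contagion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the effect of multiplying everyone's hazard of treatment by $\theta$ when outcomes are contagious, as with vaccination. The $n$ subjects form independent communities of size $D$. They influence one another only through unobserved Poisson contacts, received at a rate with a known bound. The bounded outcomes are otherwise unrestricted. For a bounded treatment hazard that depends on baseline covariates, uniformly consistent estimation is possible if and only if $\log D=o(\log n)$. If in addition $D/\log n\to\infty$, inverse probability weighting fails and the minimax error is
$$\exp\left[-\{\kappa+o(1)\}\frac{\log n}{\log(D/\log n)}\right].$$
We characterize $\kappa$ exactly, through a Kobayashi distance between the observed and intervened laws of the treatment time. Any polynomial rate of hazard estimation suffices for this exponent. Under time-varying confounding we obtain uniform confidence bands with an exponent of the same order. When contacts are traced, the minimax error in the same range of $D$ becomes a power of $n$, which we also determine.

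## 1 Introduction

An incremental intervention changes how readily people take up a treatment, without dictating who is treated (Kennedy, 2019). Ying et al. (2025) defined it for continuous time to treatment by rescaling the treatment hazard. Zhao et al. (2026) derived the efficient influence function and uniform confidence bands, and Rytgaard and van der Laan (2025) treated general event histories. These papers assume independent subjects.

As a motivating example, consider a health authority that asks what would happen if vaccine uptake were twice as fast. An earlier vaccination protects the recipient's contacts, and then their contacts. The independent unit is therefore a village or a town.

Such data are usually analyzed under partial interference, with a weight for each community (Hudgens and Halloran, 2008; Tchetgen Tchetgen and VanderWeele, 2012). Lee et al. (2022) give efficient estimators of incremental effects of a binary treatment when community sizes are bounded. Large communities pose a different problem. Uptake fluctuates between them only by order $D^{-1/2}$, so once $D\gg\log n$, no community in the data resembles one under the policy. Positivity is unnecessary for an individual, yet it effectively fails for the community.

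Other work limits the form of interference. Cortez-Rodriguez et al. (2023) assume low-order interactions among neighbors, and Loomba and Eckles (2026) use Fourier expansions for off-policy estimation from Bernoulli experiments. Li and Wager (2022) assume anonymous Markov dynamics with a contraction condition. Kandiros et al. (2026) develop design-based minimax theory under exposure mappings.

In this paper we assume only that influence travels through contacts at a bounded rate, which may be large. Interactions of every order are allowed. Our main result, Theorem 3, determines the minimax error on the logarithmic scale, including the constant. The estimator extrapolates along a complex curve of treatment-time distributions. The lower bound realizes bounded holomorphic functions as contagion mechanisms. The theorem of Lempert (1981) shows that the two bounds meet.

Several tools are borrowed. The contact construction follows Harris (1978). Truncating a Taylor series after composition with a map of the disc is the interpolation method of Barvinok (2016). Polyanskiy et al. (2017) used complex analysis to find minimax exponents in population recovery. Lemma 4 is related in spirit to the simulation of analytic functions by Nacu and Peres (2005).

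## 2 Incremental intervention and effect under contagion

We observe $m$ independent and identically distributed communities of size $D=D_n\ge2$, and $n=mD$. Subject $i$ has Euclidean baseline covariates $L_i$, time to treatment $T_i$, and an outcome $Y_i$ measured at time $\tau$. Write $U_i=T_i\wedge\tau$, $\Delta_i=1(T_i<\tau)$ and $X_i=(U_i,L_i)$. The data are the pairs $(X_i,Y_i)$, grouped by community.

Within a community, contacts from $j$ to $i$ occur as independent Poisson processes with rates $w_{ij}(t)$. The history $H_i(t)$ is defined recursively. It consists of $(L_i,U_i\wedge t)$, together with $(s,j,H_j(s))$ for every contact from some $j$ to $i$ at a time $s<t$. A latent variable $\xi$ holds all other randomness in the community.

**Assumption 1 (Contagion through Contacts).** $Y_i=y_i\{\xi,H_i(\tau)\}$ for measurable functions $y_i$ with values in $[-1,1]$. For a known $w>0$, $\sum_jw_{ij}(t)\le w$ for all $i$ and $t$.

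**Assumption 2 (No Unmeasured Confounding).** The $(T_i,L_i)$ are independent copies of $(T,L)$, with conditional hazard $\lambda(t|l)$. The treatment data, the contacts and $\xi$ are mutually independent.

We call the collection of the $y_i$, the $w_{ij}$ and the law of $\xi$ the *mechanism*. It is unknown. Put $\beta=w\tau$ and $\omega=1-e^{-\beta}$. *Homogeneous mixing* means $w_{ij}\equiv w/(D-1)$.

By thinning contacts, the model covers epidemics in which the hazard of transmission from $j$ to $i$ depends on their two histories and is at most $w_{ij}(t)$. Latent periods, reinfection, waning, and vaccine effects on susceptibility and infectiousness may be arbitrary and may differ between subjects.

The intervention replaces every subject's hazard by $\theta(t,l)\lambda(t|l)$. Let $\bar Y$ be the community mean outcome. The estimand is
$$\psi(\theta)=E_\theta(\bar Y)=E\Big\{\bar Y\prod_{j=1}^DW(X_j)\Big\},\qquad W=\theta(U,L)^\Delta e^{-\int_0^U\{\theta(t,L)-1\}\lambda(t|L)dt}.\tag{1}$$
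Here $W$ is the individual weight of Ying et al. (2025).

**Assumption 3 (Boundedness).** $\lambda\le M<\infty$, $\theta$ is bounded away from $0$ and $\infty$, and $W$ is not almost surely $1$.

The hazard may vanish. The law of $X$, $\theta$, $w$ and $\tau$ do not change with $n$.

*Remark 1.* The sample analogue of (1) satisfies $E|\hat\psi_{\rm ipw}|^{1/2}\le m^{1/2}(EW^{1/2})^D$, and $EW^{1/2}<1$. If $D/\log n\to\infty$, it therefore tends to zero in probability, whatever the value of $\psi(\theta)$.

## 3 Contagion norm

We will replace $W$ in (1) by complex weights. Let $\mathcal F_t=\sigma(L,U\wedge t)$. For a bounded complex function $h$ of $X$, define
$$\|h\|=\int_0^\tau we^{-wt}\,E\big|E(h\mid\mathcal F_t)\big|\,dt .$$
Every probability density has norm $\omega<1$, and $\|h\|\le E|h|$.

**Theorem 1 (Contagion Norm).** Under Assumptions 1 and 2, if $Eh=1$ and $\|h\|<1$, then for every $D$ and every mechanism,
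$$\Big|E\Big\{\bar Y\prod_{j=1}^Dh(X_j)\Big\}\Big|\le\frac{e^{-\beta}E|h|}{1-\|h\|}.$$

All proofs are in the Supplementary Material. The bound does not involve $D$, so we can extrapolate from $1$ to $W$ within the convex set $\{h:Eh=1,\|h\|<1\}$.

**Definition.** Let $h_z=1+\sum_{l\ge1}z^lg_l$ be a polynomial in $z$ whose coefficients are bounded complex functions of $X$ with mean zero. It is *admissible at* $r\in(0,1)$ if $h_r=W$ and $\max_{|z|\le1}\|h_z\|<1$. Set
$$\rho=\inf\{r:\text{some polynomial is admissible at }r\},\qquad\kappa=\log(1/\rho).$$

For each $r$, admissibility is a convex feasibility problem. The quantity $\operatorname{artanh}\rho$ is the Kobayashi distance from $1$ to $W$ in the convex set above, defined here through polynomial discs.

One explicit curve is always available. Define $y>0$ by $\cosh(2y)=1/\omega$, and put
$$\varphi(z)=\sin^2\{(4y/\pi)\operatorname{artanh}z\},\qquad r_0=\tanh\{\pi^2/(8y)\}.\tag{2}$$

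**Proposition 1.** Under Assumption 3, $\|W-1\|/2\le\rho\le r_0$, so $0<\kappa<\infty$. If only $w$ varies, then:

(a) $\kappa=\log(1/\beta)+O(1)$ as $\beta\to0$.

(b) $\log\log(1/\kappa)=\beta/2+O(\log\beta)$ as $\beta\to\infty$, provided $\theta$ is constant and $\lambda$ is bounded away from zero.

## 4 Estimation and Inference

Given a polynomial $h_z$, expand for each community $c$
$$G_c(z)=\bar Y_c\prod_{j\in c}h_z(X_j)=\sum_{l\ge0}G_{c,l}z^l .$$
Our estimator is
$$\hat\psi(\theta)=\operatorname{Re}\ \frac1m\sum_{c=1}^m\sum_{l=0}^kr^lG_{c,l},\tag{3}$$
clipped to $[-1,1]$. For admissible $h_z$, the untruncated sum is the inverse probability weighted estimator. Truncation controls the variance, and Theorem 1 controls the resulting bias.

Define the minimax risk and the effective truncation order by
$$R_n=\inf_{\tilde\psi}\ \sup_{\text{mechanisms}}E|\tilde\psi-\psi(\theta)|,\qquad k_n=\frac{\log n}{\log(e+D/\log n)}.$$
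The estimators in the infimum may use the law of $X$.

**Theorem 2 (Consistency).** Under Assumptions 1–3, $R_n\to0$ if and only if $\log D=o(\log n)$. The same holds when the supremum is restricted to homogeneous mixing.

**Theorem 3 (Minimax Exponent).** Let Assumptions 1–3 hold, with $D/\log n\to\infty$ and $\log D=o(\log n)$.

(a) The minimax risk satisfies
$$\lim_{n\to\infty}\frac{\log(1/R_n)}{k_n}=\kappa .$$

(b) If $\log D=o(\sqrt{\log n})$, the same limit holds under homogeneous mixing.

(c) Suppose the law of $X$ is unknown. Suppose an estimator $\hat\lambda\in[0,M]$, computed from $n$ copies of $X$, satisfies $E\int_0^\tau|\hat\lambda-\lambda|(t|L)dt=O(n^{-a_0})$ for some $a_0>0$ and an independent $L$. Then for each $\eta\in(0,1)$ there is an estimator, not using the law of $X$, whose risk is at most $\exp\{-(1-\eta)\kappa k_n\}$ over all mechanisms, for all large $n$.

Part (c) needs no outcome regression and no $n^{-1/4}$ rate. By Proposition 1(b), under its conditions, the best achievable exponent decays doubly exponentially in the contact rate.

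Uptake may itself respond to the epidemic. To allow this, we replace Assumption 2 by the following.

**Assumption 2′ (Time-Varying Confounding).** $T_i=\inf[t:\int_0^t\lambda_i\{s,\xi,H_i(s)\}ds\ge\mathcal E_i]$, where $0\le\lambda_i\le M$. The $\mathcal E_i$ are independent standard exponential variables, independent of $\xi$, the covariates and the contacts.

The intervention now multiplies each $\lambda_i$ by a constant $\theta$ in a compact interval $\Theta\subset(0,\infty)$. Let $\hat\Lambda_i\in[0,M\tau]$ estimate $\Lambda_i=\int_0^{U_i}\lambda_i\,ds$ from the recorded confounders, and let $\hat W_i=\theta^{\Delta_i}e^{-(\theta-1)\hat\Lambda_i}$. Use (3) with $r=\sqrt{r_0}$ and with $h_z(X_j)$ replaced by $1+\varphi(rz)(\hat W_j-1)$. No sample splitting is needed.

**Theorem 4 (Uniform Bands).** Let Assumptions 1 and 2′ hold, and suppose $n^{-1}\sum_iE|\hat\Lambda_i-\Lambda_i|\le n^{-a_0}$ for some $a_0>0$. There are positive constants $c_1,c_2,C$, depending only on $(\beta,M\tau,\Theta,a_0)$, such that for $k=\lfloor c_1k_n\rfloor$ and every $D$,
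$$E\sup_{\theta\in\Theta}|\hat\psi(\theta)-\psi(\theta)|\le Ce^{-c_2k_n}.$$
Hence the band $\hat\psi(\theta)\pm C\alpha^{-1}e^{-c_2k_n}$ has simultaneous coverage at least $1-\alpha$.

In the range of Theorem 3, the order $k_n$ of this exponent cannot be improved.

*Remark 2.* We do not determine the exact constant under Assumption 2′, or when $D\asymp\log n$. The lower bound in Theorem 3(a) uses one subject who contacts a fixed fraction of the community. Theorems 2 and 3(b) need no such subject.

## 5 Application to contact tracing

Suppose that the times and participants of all contacts are also observed. Let $R_n^{\rm tr}$ be the corresponding minimax risk. Write $W_t=E(W\mid\mathcal F_t)$, and define
$$\Phi(q)=\int_0^\tau we^{-wt}E(W_t^q)\,dt,\qquad q^*=\sup\{q\in[1,2]:\Phi(q)<1\}.$$
The function $\Phi$ is convex and continuous with $\Phi(1)=\omega$, so $q^*>1$.

**Theorem 5 (Traced Contacts).** Under the conditions of Theorem 3(a),
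$$R_n^{\rm tr}=n^{-(1-1/q^*)+o(1)}.$$

Tracing thus improves the error from $n^{-o(1)}$ to a fixed power of $n$. For example, take $\lambda\equiv1/\tau$ and $\theta=1/2$. Then $E(W_t^2)=1+t/(4\tau)$, and the exponent is $1/2$ exactly when $e^\beta\le1+5\beta$, that is, for $\beta$ up to about $2.66$.

# Supplementary Material

## S1 Proofs of Theorems

### S1.1 Notation and auxiliary results

Let $\mathbb D$ be the open unit disc. Constants $c,C$ do not depend on $n$ or on the mechanism. The lemmas are proved in Section S2.

*Backward exploration.* Start with the set $\{i\}$ at time $\tau$ and run time backwards. When a member receives a contact from a nonmember $j$, add $j$ and call that time $t_j$. Let $\mathcal C_i$ be the set of added subjects. By the definition of the histories, given $\xi$ and the contacts,
$$Y_i\text{ is a function of }X_i\text{ and }\{(L_j,U_j\wedge t_j):j\in\mathcal C_i\}.\tag{S1}$$

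**Lemma 1.** If $A(t)\ge1$ and $I=\int_0^\tau we^{-wt}A(t)dt<1$, then $E\prod_{j\in\mathcal C_i}A(t_j)\le e^{-\beta}/(1-I)$.

**Lemma 2.** Let $h_z=1+\sum_{l\ge1}z^lg_l$ be a polynomial with $\sum_l\|g_l\|_\infty\le B$, where $B\ge1$. Let $r\in(0,1)$, $\delta>0$ and $\epsilon\le\min(1/D,\delta/2)$. Suppose that $E|h_r-W|\le\epsilon$, and that $\|h_z\|\le1-\delta$ and $|Eh_z-1|\le\epsilon$ for $|z|\le1$. Then, for $k\ge1$,
$$E|\hat\psi-\psi|\le\frac{4eBr^k}{\delta(1-r)}+eD\epsilon+e\left[\frac{(k+1)\{eB^2(1+D/k)\}^k}{m}\right]^{1/2}.$$

*Polynomial approximation.* Suppose $h_z$ is holomorphic near $\bar{\mathbb D}$, with values in a finite-dimensional space of bounded functions. Suppose also that $h_0=1$, $Eh_z=1$, $\|h_z\|\le1-\delta$ on $\bar{\mathbb D}$, and $E|h_r-W|<r\delta$. Then
$$\rho\le r.\tag{S2}$$
Indeed, for a Taylor polynomial $\tilde h_z$ of high enough degree, $\tilde h_z+(z/r)(W-\tilde h_r)$ is admissible at $r$.

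### S1.2 Proof of Theorem 1

Condition on $\xi$ and the contacts. By (S1), in $E\{Y_i\prod_jh(X_j)\}$ we may replace $h(X_j)$ by $E(h\mid\mathcal F_{t_j})(X_j)$ for $j\in\mathcal C_i$, and by $1$ for all other $j\ne i$. The modulus is therefore at most $E|h|\,E\prod_{j\in\mathcal C_i}A(t_j)$, where $A(t)=E|E(h\mid\mathcal F_t)|\ge1$. Apply Lemma 1 and average over $i$. ∎

### S1.3 Proof of Proposition 1

For admissible $h_z$, the Schwarz lemma applied to $(h_z-1)/2$ gives $\|W-1\|\le2r$. This norm is positive because $W_t\to W$ in $L^1$ as $t\uparrow\tau$.

The identity $|\sin\zeta|^2+|\cos\zeta|^2=\cosh(2\operatorname{Im}\zeta)$ gives
$$|\varphi(z)|+|1-\varphi(z)|<1/\omega\quad(z\in\mathbb D),\qquad\varphi(0)=0,\qquad\varphi(r_0)=1.\tag{S3}$$
For $s\in(r_0,1)$, apply (S2) to $1+\varphi(sz)(W-1)$ at $r=r_0/s$. Letting $s\uparrow1$ gives $\rho\le r_0$.

(a) The polynomial $1+(z/r)(W-1)$ has norm at most $\omega+2\omega/r$ on $\bar{\mathbb D}$, so $\rho\le2(e^\beta-1)$. Also $\|W-1\|\ge c\beta e^{-\beta}$, with $c$ free of $w$.

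(b) Let $h_z$ be admissible at $r$, and put $v(z)=E\{h_z1(U<1/w)\}$. Both $v(0)$ and $v(r)$ are real, and $|v(r)-v(0)|\ge c/\beta$. For $t\ge1/w$,
$$E|E(h_z\mid\mathcal F_t)|\ge|v|+|1-v|\ge\{1+4(\operatorname{Im}v)^2\}^{1/2}.$$
Hence
$$1>\|h_z\|\ge\omega+(e^{-1}-e^{-\beta})\big[\{1+4(\operatorname{Im}v)^2\}^{1/2}-1\big].$$
For large $\beta$ it follows that $|\operatorname{Im}v|<y'=Ce^{-\beta/2}$. The Schwarz lemma for $\tanh[\pi\{v(z)-v(0)\}/(4y')]$ gives $\rho\ge\tanh(ce^{\beta/2}/\beta)$. By (2), $\rho\le\tanh(Ce^{\beta/2})$. The claim follows because $-\log\tanh x\sim2e^{-2x}$ as $x\to\infty$. ∎

### S1.4 Proof of Theorem 2

Suppose $\log D=o(\log n)$. Apply Lemma 2 with a fixed admissible polynomial, $\epsilon=0$ and fixed $k$. This gives $\limsup R_n\le Cr^k$ for every $k$.

Conversely, suppose $D\ge n^\eta$ along a subsequence, and fix an integer $k>1/\eta$. Choose $t<\tau$ with $W_t\not\equiv1$. Let $\chi=c(W_t-1)$, where $c>0$ makes $|\chi|\le1$. Then $E\chi=0<E_\theta\chi$.

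Use homogeneous mixing and let $\sigma\in\{0,1\}$. Generate $Y_i=\pm1$ from independent components of $\xi$, as follows. If $i$ receives exactly $k$ contacts after time $t$, from distinct senders $j_1,\dots,j_k$, its conditional mean is $\sigma\prod_l\chi(X_{j_l})$. Otherwise its conditional mean is zero.

This contact event has probability $p_n$ bounded away from zero. The two estimands therefore differ by $p_n(E_\theta\chi)^k\ge c$. Given the $X_j$, the outcomes are independent with means $\sigma\Gamma_i$, where $\Gamma_i$ is $p_n$ times a degenerate U-statistic. The Kullback–Leibler divergence of $\sigma=1$ from $\sigma=0$ is at most
$$\sum_iE\Gamma_i^2\le n\Big/\binom{D-1}k\to0.$$
Le Cam's two-point inequality bounds $R_n$ away from zero along the subsequence. ∎

### S1.5 Proof of Theorem 3

The conditions imply $k_n\to\infty$, $k_n=o(\log n)$ and $m=n^{1-o(1)}$.

**Upper bound in (a) and (b).** Fix a polynomial admissible at $r$, and take $k=\lfloor(1-\eta)k_n\rfloor$. Since $\log(1+D/k)\sim\log(D/\log n)\to\infty$,
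$$k\log\{eB^2(1+D/k)\}=\{1-\eta+o(1)\}\log n.\tag{S4}$$
Lemma 2 gives $R_n\le Cr^k+n^{-\eta/2+o(1)}$, and the first term dominates. Let $\eta\downarrow0$ and $r\downarrow\rho$.

**Lower bound, Step 1: a finite-dimensional domain.** For an integer $p$, put
$$s_a=\frac{a\tau}{p+2},\qquad\gamma_a=e^{-ws_a}-e^{-ws_{a+1}}.$$
Let $\pi_0(l),\dots,\pi_p(l)$ be the probabilities, given $L=l$, that $U$ lies in $[s_0,s_1),\dots,[s_{p-1},s_p),[s_p,\tau]$.

Fix finite partitions of the covariate space that increase with $p$ and generate its Borel sets. Refine the $p$th partition according to the values
$$\lfloor\log\pi_a(l)/\log(1+p^{-2})\rfloor\in\mathbb Z\cup\{-\infty\},\qquad 0\le a\le p.$$
Keep finitely many pieces, of total probability at least $1-1/p$, and merge the others into one piece $K_0$.

Let $\mathcal G_a\subset\mathcal F_{s_a}$ be generated by these pieces and by the events $\{L\notin K_0,U<s_{a'}\}$, $a'\le a$. Null atoms are discarded. Define
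$$\|h\|_{(p)}=\sum_{a=0}^p\gamma_aE|E(h\mid\mathcal G_a)|,$$
$$\Omega_p=\{h\text{ is }\mathcal G_p\text{-measurable}:Eh=1,\ \|h\|_{(p)}<1+1/p\},$$
and $W^{(p)}=E(W\mid\mathcal G_p)$.

**Lemma 3.** If $0<r<\rho$, then for some $p$ there is a holomorphic $f:\Omega_p\to\mathbb D$ with $f(1)=0$ and $f(W^{(p)})\in[r,1)$.

Let $\mathcal O$ be the finite set of pairs $o=(a,K)$, where $0\le a\le p$ and $K$ is an atom of $\mathcal G_a$. Put $x_o(h)=\gamma_aE(h1_K)$, so that $\sum_o|x_o(h)|=\|h\|_{(p)}$.

**Lemma 4.** For each $p$ there are $C_*\ge1$ and $b>1$ with the following property. Every holomorphic $F:\Omega_p\to\mathbb D$ can be written, for $h\in\Omega_p$ with $\|h\|_{(p)}\le1$, as
$$F(h)=\sum_{J\ge0}\ \sum_{o\in\mathcal O^J}g_J(o)\prod_{l=1}^Jx_{o_l}(h),$$
where the $g_J$ are symmetric and $|g_J|\le C_*b^{-J}$.

Fix $r<\rho$, and take $p$ and $f$ from Lemma 3. Let $k=\lceil(1+\eta)k_n\rceil$, and apply Lemma 4 to $F=f^k$. The constants $C_*$ and $b$ do not depend on $k$. Let $Q$ be the sum of the terms with $J\le N=\lceil C_1\log n\rceil$. For $C_1$ large enough,
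$$|Q(h)-f(h)^k|\le1/n\qquad(h\in\Omega_p,\ \|h\|_{(p)}\le1).\tag{S5}$$

**Step 2: a mechanism whose response is $Q$.** Use homogeneous mixing up to time $\tau'=s_{p+1}$. Explore backwards from subject 1 at time $\tau'$. Let $\mathcal T$ be the event that every contact received by a current member comes from a nonmember.

Consider the event that $\mathcal T$ occurs and that exactly the distinct subjects $j_1,\dots,j_J$ are added, at times $t_1>\dots>t_J$. Each member receives contacts at total rate $w$, and the $l$th addition has $l$ possible receivers. The density of this event is therefore
$$J!\,(D-1)^{-J}e^{-w\tau'}\prod_{l=1}^Jwe^{-wt_l}.\tag{S6}$$

If $t_l\in(s_a,s_{a+1}]$, let $o_l=(a,K)$, where $K$ is the atom of $\mathcal G_a$ containing $X_{j_l}$. The event $\mathcal T$, the number $J$ and the labels $o_l$ are functions of $H_1(\tau')$. Define
$$S=1(\mathcal T,\,J\le N)\,\frac{c_J}{C_*}\operatorname{Re}g_J(o_1,\dots,o_J),\qquad c_J=\frac{(D-1)^J}{(D-1)(D-2)\cdots(D-J)}.$$
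Since $N/D\to0$, for large $n$ we have $c_J\le b^J$ for all $J\le N$. Hence $|S|\le1$.

Suppose the $X_j$ are independent with density $h$ relative to the law of $X$. Summing (S6) over subjects and integrating over times gives
$$E_h(S)=c_0\operatorname{Re}Q\{E(h\mid\mathcal G_p)\},\qquad c_0=e^{-w\tau'}/C_*.\tag{S7}$$
In particular, by (S5), $E_\theta(S)\ge c_0(r^k-1/n)$.

**Step 3: the response is nearly invisible in the data.** The function $\Gamma=E(S\mid X_1,\dots,X_D)$ depends symmetrically on the $\mathcal G_p$-atoms of $X_2,\dots,X_D$. Take a real orthonormal basis $1,\chi_1,\dots,\chi_d$ of the $\mathcal G_p$-measurable functions, and expand $\Gamma$ in the product basis.

By symmetry, the coefficient $\Gamma_\alpha$ of a basis element depends only on the multiplicities $\alpha\in\mathbb N^d$ of $\chi_1,\dots,\chi_d$. There are $M_\alpha\ge\binom{D-1}{|\alpha|}$ basis elements with these multiplicities.

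Take $h=1+\sum_iv_i\chi_i$ with $v$ real and small. Then $E_h\Gamma=\sum_\alpha M_\alpha\Gamma_\alpha v^\alpha$. Comparison with (S7) gives $M_\alpha\Gamma_\alpha=c_0\operatorname{Re}Q_\alpha$, where $Q_\alpha$ is the coefficient of $v^\alpha$ in $Q(h)$. Thus
$$E\Gamma^2=\sum_\alpha M_\alpha\Gamma_\alpha^2\le\sum_{|\alpha|\le N}|Q_\alpha|^2\Big(\frac N{D-1}\Big)^{|\alpha|}.$$

On the complex polydisc $|v_i|\le e^{-\beta}/d$ we have $\|h\|_{(p)}\le1$. Moreover, $f^k$ vanishes to order $k$ at $v=0$. With $C_2=de^\beta$, Cauchy's estimates and (S5) give
$$|Q_\alpha|\le2C_2^{|\alpha|}\ \text{ for all }\alpha,\qquad|Q_\alpha|\le n^{-1}C_2^{|\alpha|}\ \text{ for }|\alpha|<k.$$
There are at most $d^l$ indices with $|\alpha|=l$. Put $\zeta=dC_2^2N/(D-1)=O(\log n/D)$. For large $n$,
$$E\Gamma^2\le2n^{-2}+8\zeta^k=o(1/n),\tag{S8}$$
because $k\log(1/\zeta)\ge\{1+\eta+o(1)\}\log n$.

**Step 4: two hypotheses.** Let $\xi$ be uniform on $[-1,1]$, and let $V=\operatorname{sign}(\sigma S-\xi)$ for $\sigma\in\{0,1\}$. After time $\tau'$, set $w_{i1}=w$ for $i\ge2$ and set all other rates to zero. Put $Y_1=V$. For $i\ge2$, put $Y_i=V$ if $i$ receives a contact after $\tau'$, and $Y_i=0$ otherwise. Assumption 1 holds, since such a contact passes on $H_1(\tau')$.

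The data of a community are a function of $(X_1,\dots,X_D,V)$ and of independent contact indicators. Given the $X_j$, the sign $V$ has mean $\sigma\Gamma$. The chi-square divergence of the full data under $\sigma=1$ from $\sigma=0$ is therefore at most $(1+E\Gamma^2)^m-1$. This tends to zero by (S8).

Under $\sigma=0$, $\psi(\theta)=0$. Under $\sigma=1$,
$$\psi(\theta)\ge\{1-e^{-w(\tau-\tau')}\}c_0(r^k-1/n)\ge cr^k,$$
since $r^k=n^{-o(1)}$. Le Cam's inequality gives $R_n\ge cr^k$. Letting $\eta\downarrow0$ and $r\uparrow\rho$ proves (a).

For (b), keep homogeneous mixing throughout and put $Y_i=0$ for $i\ge2$. Then $R_n\ge cr^k/D$, and $\log D=o(k_n)$.

**Part (c).** Split the communities into three groups of nearly equal size. The first gives $\hat\lambda$ and the corresponding weight $\hat W$. Let $\hat P$ combine $\hat\lambda$ with the empirical law of $L$ in the second group.

The simple functions with complex rational values on a countable generating algebra are dense in $L^1$ under every law. List all tuples $(r,g_0,\dots,g_d)$ of a rational $r\in(0,1)$ and finitely many such functions. Each tuple defines a candidate
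$$\hat h_z=1+(z/r)(\hat W-1)+z(z-r)\sum_{l=0}^dz^l(g_l-E_{\hat P}g_l).$$

Let $B_n=\min\{k_n,\log(D/\log n)\}$, which tends to infinity. Among the first $B_n$ tuples, consider those for which $1/r$, $1/(1-r)$, $d$ and $\sum_l\|g_l\|_\infty$ are at most $B_n$. Accept a candidate if its norm computed under $\hat P$ is at most $1-2/B_n$ on $\bar{\mathbb D}$. Apply (3) to the third group with $k=\lfloor(1-\eta/2)k_n\rfloor$, using the accepted candidate with the smallest $r$. Return zero if none is accepted.

The conditional laws of $U$ under $\lambda$ and $\hat\lambda$ differ in total variation by at most $C\int|\hat\lambda-\lambda|dt$. The same bound holds for $|\hat W-W|$. Both $Eg$ and $\|g\|$ are averages over $L$ of quantities that are bounded by $\|g\|_\infty$ and are $C\|g\|_\infty$-Lipschitz in the conditional law of $U$.

Apply Markov's and Chebyshev's inequalities first to replace each $E_{\hat P}g_l$ by $Eg_l$, and then on an $n^{-1/8}$-grid of $z$. For some $a_1>0$, with probability $1-O(n^{-a_1})$,
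$$E|\hat W-W|+|E\hat h_z-1|+\big|\|\hat h_z\|_{\hat P}-\|\hat h_z\|\big|\le n^{-a_1}$$
for all candidates and all $|z|\le1$. Here $E$ integrates over a fresh $X$. On this event, Lemma 2 applies to every accepted candidate, with $\delta=1/B_n$, $\epsilon=n^{-a_1}$ and $B=O(B_n)$.

For an admissible $h_z$, the polynomial $h_z-1-(z/r)(W-1)$ is divisible by $z(z-r)$. By density and continuity in $r$, for each $r_1>\rho$ some fixed tuple with $r<r_1$ is accepted on the above event for large $n$. Relation (S4) still holds, with $\eta/2$ in place of $\eta$. The risk is thus at most $CB_n^3r_1^k+n^{-c}$. Taking $r_1$ close to $\rho$ proves (c). ∎

### S1.6 Proof of Theorem 4

Because of clipping, we may assume $D\le\sqrt n$ and $k\ge1$; otherwise $k_n$ is bounded.

First use the true weights $W_j=\theta^{\Delta_j}e^{-(\theta-1)\Lambda_j}$. Let $Y_i^{\mathcal S}$ be the outcome when only the hazards of subjects in $\mathcal S$ are multiplied by $\theta$, with the same $\mathcal E_j$, $\xi$, covariates and contacts. The counting process likelihood formula (Jacod, 1975) gives
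$$EY_i^{\mathcal S}=E\Big(Y_i\prod_{j\in\mathcal S}W_j\Big).$$
By induction over the contacts, $Y_i^{\mathcal S}$ depends on $\mathcal S$ only through $\mathcal S\cap(\mathcal C_i\cup\{i\})$. Therefore, for complex $v$,
$$\Big|E\,Y_i\prod_j(1-v+vW_j)\Big|=\Big|E\sum_{\mathcal S}v^{|\mathcal S|}(1-v)^{D-|\mathcal S|}Y_i^{\mathcal S}\Big|\le E(|v|+|1-v|)^{1+|\mathcal C_i|}.$$
For $v=\varphi(rz)$ with $|z|\le1$, this is bounded by a constant, by (S3) and Lemma 1. Also $EG_c(r)=\psi(\theta)$, because $\varphi(r^2)=1$. Cauchy's estimates bound the bias before clipping by $Cr^k$, uniformly in $\theta$.

On the circle $|z|=k/(D+k)$ we have $|\varphi(rz)|\le Ck/D$. There, $|G_c|$ and $|\partial_\theta G_c|$ are at most $e^{Ck}$. Replacing the $\Lambda_j$ by the $\hat\Lambda_j$ changes $G_c$ by at most $e^{Ck}D^{-1}\sum_{j\in c}|\hat\Lambda_j-\Lambda_j|$.

Apply Cauchy's estimates on this circle. For the centered sample average $Z(\theta)$, use independence of the communities and the inequality $\sup_\Theta|Z|\le|Z(\min\Theta)|+\int_\Theta|Z'|$. This yields
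$$E\sup_\Theta|\hat\psi-\psi|\le Cr^k+\{C(1+D/k)\}^k(n^{-1/4}+n^{-a_0}).$$

The function $k\log\{C(1+D/k)\}$ increases in $k$. At $k=c_1k_n$ with $c_1\le1$, it is at most $c_1\{2+\log(C/c_1)\}\log n$. For small $c_1$, the second term is therefore at most $2n^{-c}\le2e^{-ck_n}$. Markov's inequality gives the band. ∎

### S1.7 Proof of Theorem 5

**Upper bound.** Fix $q\in(1,q^*)$, and let $\Pi_i=W(X_i)\prod_{j\in\mathcal C_i}W_{t_j}(X_j)$. This weight is now observed. By (S1), $E(Y_i\Pi_i)=E_\theta Y_i$. By Lemma 1 with $A(t)=E(W_t^q)$, we have $E\Pi_i^q\le C$.

The estimator $n^{-1}\sum_iY_i\min(\Pi_i,B)$ has bias at most $CB^{1-q}$ and variance at most $CB^{2-q}/m$. Taking $B=m^{1/q}$ gives risk $O(m^{-(1-1/q)})$. Let $q\uparrow q^*$.

**Lower bound.** If $q^*=2$, let all outcomes in a community equal one binary function of $\xi$. Estimating its mean has risk at least $cm^{-1/2}$.

If $q^*<2$, fix $q\in(q^*,2)$. Convexity gives $\Phi(q)>1$. Hence, for some $\tau'<\tau$,
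$$d\tilde P=we^{-wt}W_t^q\,dt\,dP,\qquad0\le t\le\tau',$$
is a probability law for $(t,X)$. Under $\tilde P$, the variable $\log W_t$ is bounded. Its mean $\ell$ is positive by Jensen's inequality, since $E_{\tilde P}W_t^{1-q}=1-e^{-w\tau'}<1$.

Fix $\eta\in(0,\ell)$, and let $J=\lceil\log n/\{q(\ell-\eta)\}\rceil$. Use the exploration in Step 2 of Section S1.5, with the present $\tau'$. Let $\mathcal A$ be the event that $\mathcal T$ occurs, exactly $J$ subjects are added, and
$$\Big|\sum_l\log W_{t_l}(X_{j_l})-J\ell\Big|\le\eta J.$$
By (S6) and the law of large numbers under $\tilde P$, for large $n$,
$$P(\mathcal A)\le e^{-qJ(\ell-\eta)}\le\frac1n,\qquad P_\theta(\mathcal A)\ge\frac{e^{-\beta}}{2c_J}e^{-(q-1)J(\ell+\eta)}.$$
Here $c_J=n^{o(1)}$, because $J=O(\log n)=o(D)$.

Pass $V=\sigma1_{\mathcal A}$ to the community as in Step 4. The data under $\sigma=0$ and $\sigma=1$, including the contacts, coincide with probability at least $1-m/n\ge1/2$. The estimands differ by at least $cP_\theta(\mathcal A)$. Apply Le Cam's inequality, and let $\eta\downarrow0$ and $q\downarrow q^*$. ∎

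## S2 Proofs of Lemmas

### S2.1 Proof of Lemma 1

With $x$ members, the exploration adds a subject at rate at most $wx$. By thinning, its addition times can be coupled to be a subset of the birth times of a rate-$w$ Yule process run backwards from $\tau$. That process has exactly $J$ births, at times $t_1>\dots>t_J$, with density $J!\,e^{-\beta}\prod_lwe^{-wt_l}$. Since $A\ge1$, the expectation is at most $e^{-\beta}\sum_{J\ge0}I^J$. ∎

### S2.2 Proof of Lemma 2

Apply Theorem 1 to $h_z/Eh_z$. For $|z|\le1$,
$$|EG_c(z)|\le\frac{|Eh_z|^D\,E|h_z|}{|Eh_z|-\|h_z\|}\le\frac{4eB}\delta .$$
Each $|EG_{c,l}|$ obeys the same bound, and summing over $l>k$ gives the first term. Telescoping the product in (1) gives $|EG_c(r)-\psi|\le D\epsilon(1+\epsilon)^{D-1}\le eD\epsilon$.

For the variance, put $s^2=k/\{B^2(D+k)\}$. On $|z|=s$ we have $E|h_z|^2\le1+2\epsilon+B^2s^2$. Independence of the $X_j$ and Parseval's identity give $\sum_ls^{2l}E|G_{c,l}|^2\le e^{2+k}$. Hence
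$$E\Big|\sum_{l\le k}r^lG_{c,l}\Big|^2\le(k+1)s^{-2k}e^{2+k}.$$
Averaging over the $m$ communities gives the third term. Clipping cannot increase the error. ∎

### S2.3 Proof of Lemma 3

We use Lempert's theorem (Lempert, 1981; Jarnicki and Pflug, 2013, Chapter 11). For points $x,x'$ of a bounded convex domain $\Omega\subset\mathbb C^d$, it states that
$$\max\{|f(x')|:f:\Omega\to\mathbb D,\ f(x)=0\}=\min\{|z|:\phi:\mathbb D\to\Omega,\ \phi(0)=x,\ \phi(z)=x'\},$$
where all maps are holomorphic.

Suppose the lemma fails. Then for every $p$, after rescaling the disc, there is a holomorphic $\phi_p:\mathbb D\to\Omega_p$ with $\phi_p(0)=1$ and $\phi_p(r)=W^{(p)}$. We will turn these maps into a polynomial admissible at a value below $\rho$.

Let $p'=p-\lfloor\sqrt p\rfloor$. For $h\in\Omega_p$, write $h'=E(h\mid\mathcal G_{p'})$ and $\nu_a=E|E(h\mid\mathcal G_a)|$. The $\nu_a$ are nondecreasing, and $\gamma_a\asymp1/p$. Since $\nu_{p'}\sum_{a=p'}^p\gamma_a\le2$, we have $\nu_{p'}=O(\sqrt p)$.

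Let $h'_i(L)$ be the value of $h'$ on the $i$th time cell. For $a\le p'$,
$$E|E(h'\mid\mathcal F_{s_a})|=E\Big\{\sum_{i<a}|h'_i(L)|\pi_i(L)+\Big|\sum_{i\ge a}h'_i(L)\pi_i(L)\Big|\Big\}.$$
Replacing each $\pi_i(L)$ by its average over the covariate piece turns the right side into $\nu_a$. On $K_0$ this changes nothing, because $h'$ is constant there. Elsewhere the relative change in $\pi_i$ is at most $p^{-2}$. The left side is therefore at most $\nu_a+p^{-2}\nu_{p'}$.

Since $E|E(h'\mid\mathcal F_t)|$ is nondecreasing in $t$ and at most $\nu_{p'}$, uniformly over $\Omega_p$,
$$\|h'\|\le\sum_{a=0}^{p+1}\gamma_a\nu_{(a+1)\wedge p'}+p^{-2}\nu_{p'}\le\|h\|_{(p)}+(2\gamma_0+p^{-2})\nu_{p'}\le1+Cp^{-1/2}.$$

Put $\tilde\phi_p(z)=E\{\phi_p(z)\mid\mathcal G_{p'}\}$, and fix $s\in(r/\rho,1)$. Let $\ell$ be any real-linear functional with $|\ell(\cdot)|\le\|\cdot\|$. The function $1+Cp^{-1/2}-\ell\{\tilde\phi_p(z)\}$ is nonnegative and harmonic on $\mathbb D$, and it is at least $e^{-\beta}$ at zero. Harnack's inequality and a supremum over $\ell$ give
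$$\|\tilde\phi_p(sz)\|\le1+Cp^{-1/2}-e^{-\beta}\frac{1-s}{1+s}\qquad(|z|\le1).$$
For large $p$ this is at most $1-\delta$, with $\delta>0$ fixed.

Finally, $\tilde\phi_p(r)=E(W\mid\mathcal G_{p'})\to W$ in $L^1$. This holds because the covariate partitions generate the Borel sets, $P(L\in K_0)\to0$, the time mesh tends to zero, and $s_{p'}\to\tau$. Applying (S2) to $z\mapsto\tilde\phi_p(sz)$ gives $\rho\le r/s<\rho$, a contradiction. ∎

### S2.4 Proof of Lemma 4

The linear map $h\mapsto x(h)$ is injective on the $\mathcal G_p$-measurable functions. It identifies $\Omega_p$ with $\mathcal V\cap\mathbb B$, where $\mathcal V$ is a complex affine subspace of $\mathbb C^{\mathcal O}$ and $\mathbb B$ is the open $\ell^1$ ball of radius $1+1/p$.

Cartan's extension theorem states that a holomorphic function on a closed complex submanifold of a Stein manifold extends holomorphically to the whole manifold (Hörmander, 1990, Section 7.4). The convex domain $\mathbb B$ is Stein. Restriction from $\mathbb B$ to $\mathcal V\cap\mathbb B$ is therefore a continuous linear surjection between Fréchet spaces of holomorphic functions.

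By the open mapping theorem, there is a constant $C$ such that every holomorphic $F:\Omega_p\to\mathbb D$ has an extension bounded by $C$ on the closed $\ell^1$ ball of radius $s=1+1/(2p)$. The constant does not depend on $F$.

Write the extension as $\sum_\alpha F_\alpha x^\alpha$. For $|\alpha|=J\ge1$, Cauchy's estimate on the polydisc with radii $s\alpha_o/J$ gives
$$|F_\alpha|\le Cs^{-J}\frac{J^J}{\prod_o\alpha_o^{\alpha_o}}\le Cs^{-J}(J+1)^{|\mathcal O|}\binom J\alpha .$$
The second inequality holds because $\alpha$ is a mode of the multinomial law with probabilities $\alpha/J$, and that law has at most $(J+1)^{|\mathcal O|}$ support points.

For a sequence $o$ with multiplicities $\alpha$, set $g_J(o)=F_\alpha/\binom J\alpha$. Then $|g_J|\le C_*b^{-J}$ for any fixed $b\in(1,s)$ and a suitable $C_*$. ∎
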